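\documentclass[a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.25in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\wt}[1]{\widetilde{#1}}

\begin{document}

\title{Bounding Inexact Hypergradients with One Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A hypergradient in bilevel learning is usually assembled from two inexact
computations, a lower-level minimization and a linear solve. Ehrhardt and
Roberts proved explicit a priori and a posteriori bounds for the resulting
error, and showed that inexact automatic differentiation is a method of this
type. We give simpler proofs of these results, with the same hypotheses and
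constants. Measuring the linear residual against a fixed right-hand side
reduces both bounds to one three-term identity, and an example shows that the
a priori bound is attained. The statement on automatic differentiation follows
by taking differences of consecutive heavy ball iterates.
\end{abstract}

\section{Introduction}
This note concerns the gradient of the bilevel objective
\begin{align}
  F(\theta) := f(x^*(\theta)), \qquad
  x^*(\theta) := \argmin_{x\in\R^d} g(x,\theta), \qquad \theta\in\R^n,
  \label{eq_problem}
\end{align}
where $f$ and $g$ are smooth and $g$ is strongly convex in $x$. Evaluating this
\emph{hypergradient} requires the minimizer $x^*(\theta)$ and the solution of a
linear system with the Hessian of $g$. For large problems, only approximations
of these two vectors are available.

Ehrhardt and Roberts \cite{ER} obtained two main results in this setting:
\begin{itemize}
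  \item Inexact automatic differentiation (AD) of gradient descent or heavy
  ball gives the same estimate as solving the linear system by that method
  \cite[Theorems 7 and 8]{ER}.
  \item Whichever solvers are used, and however large their errors, the
  estimate satisfies explicit a posteriori and a priori bounds
  \cite[Theorems 9 and 10]{ER}.
\end{itemize}
Our main aim is a simpler proof of the error bounds. We also shorten the proof
of the first result, so that all four theorems are covered.

\subsection{Existing work}
Pedregosa \cite{Pedregosa} and Zucchet and Sacramento \cite{Zucchet} bounded the
hypergradient error for sufficiently small tolerances. Ghadimi and Wang
\cite[Lemma 2.2]{Ghadimi} gave explicit constants for an exact linear solve and
globally bounded derivatives. Grazzi et al.\ \cite{Grazzi} allowed an inexact
solve, with constants defined by suprema over a ball. In the bounds of
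\cite{ER}, the norms of the derivatives are instead taken at a single point. The
a posteriori bound is quoted and used in the adaptive method of \cite{Salehi},
and \cite{Bogensperger} proves a counterpart for saddle-point problems.

The proof in \cite{ER} is the simplest earlier proof that we know of the bounds
in this form. In the notation of Section~\ref{sec_background}, it bounds the
error of the linear solve (Lemma 11 there), proves a local Lipschitz estimate
for $D=-B^TA^{-1}$ (Lemma 12), and deduces one for $D\nabla f$ (Lemma 13). It
also transfers $\|B\|$ between the exact and approximate minimizers twice, in
Lemma 13 and in the proof of Theorem 10.

The tools used below are standard. Telescoping a product and the formula for a
difference of inverses appear in both \cite{Ghadimi} and \cite{ER}. Regarding a
residual as a perturbation of the right-hand side is classical backward error
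analysis \cite[Chapter 7]{Higham}, and the perturbation theory of linear systems
is applied to implicit differentiation in \cite{Blondel,Zucchet}. Without
momentum, the link between AD and implicit differentiation is the Neumann series
identity found in \cite{Liao,Lorraine}.

\subsection{Contributions}
We replace the three estimates and the two transfers just described by the
single identity \eqref{eq_identity}. Two choices make this possible. First, we
fix a base point and measure the residual against the right-hand side \emph{at
that point}. The error of the linear solve and the change in $\nabla f$ then
form one vector, and need no separate treatment. Second, we move $B$ to the base
point before changing any other factor, so that its norm is never needed
elsewhere. Taking the exact minimizer as base point gives the a priori bound,
and taking the computed one gives the a posteriori bound.

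For inexact AD, we observe that the backward recursion is the recursion
satisfied by the steps of heavy ball. This replaces the two inductive
calculations with partial sums in \cite{ER}.

Section~\ref{sec_background} sets out the assumptions and the estimators.
Section~\ref{sec_unified} treats inexact AD, and Section~\ref{sec_bounds}, which
can be read independently of it, proves the error bounds. No result of \cite{ER}
is used in the proofs.

\subsection{Notation}
Vectors carry the Euclidean norm and matrices the induced norm. The parameter
$\theta$ is fixed and is omitted where possible. We write $\nabla g$ for the
gradient in $x$, and
\[
  A(x) := \partial_{xx} g(x,\theta)\in\R^{d\times d}, \qquad
  B(x) := \partial_x\partial_\theta g(x,\theta)\in\R^{d\times n}.
\]
As in the theorems of \cite{ER}, we consider a single lower-level problem.

\section{Background} \label{sec_background}
The following collects the parts of \cite[Assumptions 1--3]{ER} that we need.

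\begin{assumption} \label{ass}
The function $g$ is twice continuously differentiable in $x$, and there is
$\mu>0$ with $A(x)\succeq\mu I$ for all $x$. The maps $A$, $B$ and $\nabla f$
are Lipschitz in $x$, with constants $L_A$, $L_B$ and $L_{\nabla f}$.
\end{assumption}

We record two standard consequences. Since $\|A(x)^{-1}\|\le 1/\mu$,
\begin{align}
  \|A(y)^{-1}-A(x)^{-1}\| = \|A(y)^{-1}(A(x)-A(y))A(x)^{-1}\|
  \le \frac{L_A}{\mu^2}\|y-x\|. \label{eq_inverse}
\end{align}
So $A^{-1}$ is Lipschitz. We let $L_{A^{-1}}$ be any Lipschitz constant for it,
which may be smaller than $L_A/\mu^2$. Next, for $e=x-x^*$ the condition
$\nabla g(x^*)=0$ gives
$\mu\|e\|^2 \le \int_0^1 e^TA(x^*+te)e\,dt = e^T\nabla g(x)$, and hence
\begin{align}
  \|x-x^*\| \le \|\nabla g(x)\|/\mu. \label{eq_distance}
\end{align}

\subsection{Implicit differentiation}
The quantity to be approximated is defined, as in \cite[(2.5)]{ER}, by
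\begin{align}
  h^* := H(x^*), \qquad\text{where}\qquad
  H(x) := -B(x)^TA(x)^{-1}\nabla f(x). \label{eq_exact}
\end{align}
This is the expression for $\nabla F(\theta)$ given by the implicit function
theorem. The general method \cite[Algorithm 4]{ER} computes an approximation
$\wt x$ of $x^*$ and an approximate solution $\wt q$ of
$A(\wt x)q=\nabla f(\wt x)$, and returns
\begin{align}
  \wt h := -B(\wt x)^T\wt q. \label{eq_estimate}
\end{align}
Nothing is required of the solvers, so $\wt x$ and $\wt q$ are arbitrary vectors
in $\R^d$.

\subsection{Inexact automatic differentiation}
The method of Mehmood and Ochs \cite{Mehmood} obtains $\wt x$ from $K$ heavy
ball steps on $g$, with stepsize $\alpha$ and momentum $\beta$. It then
backpropagates with all derivatives frozen at $\wt x$. That is, starting from
$u^{(-1)}=0$, $u^{(0)}=\nabla f(\wt x)$ and $h^{(0)}=0$, it iterates
\begin{subequations} \label{eq_ad}
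\begin{align}
  h^{(k+1)} &= h^{(k)} - \alpha B(\wt x)^Tu^{(k)}, \label{eq_ad_h}\\
  u^{(k+1)} &= u^{(k)} - \alpha A(\wt x)u^{(k)} + \beta(u^{(k)}-u^{(k-1)}),
  \label{eq_ad_u}
\end{align}
\end{subequations}
for $k\ge0$, and returns $h^{(K)}$. Gradient descent is the case $\beta=0$.

\section{Unifying the two estimators} \label{sec_unified}
Inexact AD has the form \eqref{eq_estimate}, with heavy ball as the linear
solver. The next statement contains both \cite[Theorem 8]{ER} and, for
$\beta=0$, \cite[Theorem 7]{ER}.

\begin{theorem} \label{thm_ad}
Let $\wt x\in\R^d$, $\alpha,\beta\in\R$ and
$\Phi(q):=\frac12q^TA(\wt x)q-\nabla f(\wt x)^Tq$. Set $q^{(-1)}=q^{(0)}=0$ and
\begin{align}
  q^{(k+1)} = q^{(k)}-\alpha\nabla\Phi(q^{(k)})+\beta(q^{(k)}-q^{(k-1)}),
  \qquad k\ge0. \label{eq_hb}
\end{align}
Then the iterates \eqref{eq_ad} satisfy $h^{(K)}=-B(\wt x)^Tq^{(K)}$ for every
$K\ge0$.
\end{theorem}
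\begin{proof}
Subtract two consecutive instances of \eqref{eq_hb}. The constant term in
$\nabla\Phi(q)=A(\wt x)q-\nabla f(\wt x)$ cancels, so the steps
$s^{(k)}:=q^{(k+1)}-q^{(k)}$ satisfy the linear recursion \eqref{eq_ad_u}. Their
initial values are $s^{(-1)}=0$ and $s^{(0)}=\alpha\nabla f(\wt x)$, so
$s^{(k)}=\alpha u^{(k)}$ for all $k$. Thus \eqref{eq_ad_h} reads
$h^{(k+1)}-h^{(k)}=-B(\wt x)^T(q^{(k+1)}-q^{(k)})$, and summing over
$0\le k<K$ gives the claim.
\end{proof}

\section{A priori and a posteriori error bounds} \label{sec_bounds}
We turn to \cite[Theorems 9 and 10]{ER}. Both involve the coefficient
\[
  c(x) := \frac{L_{\nabla f}\|B(x)\|}{\mu}
        + L_{A^{-1}}\|\nabla f(x)\|\,\|B(x)\|
        + \frac{L_B\|\nabla f(x)\|}{\mu}.
\]

\begin{theorem}[A posteriori bound] \label{thm_post}
Under Assumption~\ref{ass}, take any $\wt x,\wt q\in\R^d$ and put
$\wt\varepsilon:=\|\nabla g(\wt x)\|/\mu$ and
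$\wt\delta:=\|A(\wt x)\wt q-\nabla f(\wt x)\|$. Then
$\|\wt x-x^*\|\le\wt\varepsilon$, and the estimate \eqref{eq_estimate} satisfies
\[
  \|\wt h-h^*\| \le c(\wt x)\wt\varepsilon
  + \frac{\|B(\wt x)\|}{\mu}\wt\delta
  + \frac{L_BL_{\nabla f}}{\mu}\wt\varepsilon^{\,2}.
\]
\end{theorem}

\begin{theorem}[A priori bound] \label{thm_prior}
Under Assumption~\ref{ass}, let $\|\wt x-x^*\|\le\varepsilon$ and
$\|A(\wt x)\wt q-\nabla f(\wt x)\|\le\delta$. Then the estimate
\eqref{eq_estimate} satisfies
\begin{align}
  \|\wt h-h^*\| \le c(x^*)\varepsilon
  + \frac{\|B(x^*)\|}{\mu}\delta
  + \frac{L_BL_{\nabla f}}{\mu}\varepsilon^2
  + \frac{L_B}{\mu}\delta\varepsilon. \label{eq_prior}
\end{align}
Consequently the error is
$\mathcal O(\varepsilon+\delta+\varepsilon^2+\delta^2)$ and tends to zero as
$\varepsilon,\delta\to0$.
\end{theorem}

\subsection{Proofs of Theorems~\ref{thm_post} and \ref{thm_prior}}
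Write $E_x(\varepsilon,\delta)$ for the right-hand side of \eqref{eq_prior} with
$x$ in place of $x^*$. We prove that bound at an arbitrary base point $x$.

\begin{lemma} \label{lem}
Under Assumption~\ref{ass}, let $x,y,q\in\R^d$ satisfy $\|y-x\|\le\varepsilon$
and $\|A(y)q-\nabla f(y)\|\le\delta$. Then
$\|B(y)^Tq+H(x)\|\le E_x(\varepsilon,\delta)$.
\end{lemma}
\begin{proof}
Put $w:=\nabla f(x)$ and $r:=A(y)q-w$. Then $q=A(y)^{-1}(w+r)$ and
$\|r\|\le\eta:=\delta+L_{\nabla f}\varepsilon$. Expanding the right-hand side
verifies
\begin{equation} \label{eq_identity}
\begin{split}
  B(y)^Tq+H(x) ={}& \big(B(y)-B(x)\big)^TA(y)^{-1}(w+r) \\
  &+ B(x)^TA(y)^{-1}r + B(x)^T\big(A(y)^{-1}-A(x)^{-1}\big)w.
\end{split}
\end{equation}
Taking norms term by term,
\begin{align}
  \|B(y)^Tq+H(x)\| \le \frac{L_B\varepsilon}{\mu}(\|w\|+\eta)
  + \frac{\|B(x)\|}{\mu}\eta
  + L_{A^{-1}}\varepsilon\|B(x)\|\,\|w\|. \label{eq_three}
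\end{align}
With $\eta=\delta+L_{\nabla f}\varepsilon$ inserted, the right-hand side equals
$E_x(\varepsilon,\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_post}]
By \eqref{eq_distance}, $\|\wt x-x^*\|\le\wt\varepsilon$. Use Lemma~\ref{lem} at
$x=\wt x$, first with $(y,q)=(\wt x,\wt q)$ and then with
$(y,q)=(x^*,A(x^*)^{-1}\nabla f(x^*))$. This gives
\[
  \|\wt h-h^*\| \le \|H(\wt x)-\wt h\|+\|H(\wt x)-h^*\|
  \le E_{\wt x}(0,\wt\delta)+E_{\wt x}(\wt\varepsilon,0),
\]
which is the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_prior}]
Take $(x,y,q)=(x^*,\wt x,\wt q)$ in Lemma~\ref{lem}. The last assertion follows
from $2\delta\varepsilon\le\delta^2+\varepsilon^2$.
\end{proof}

\begin{remark}
The splitting at $H(\wt x)$ in the proof of Theorem~\ref{thm_post} is taken from
\cite{ER}. The estimates proved separately there as Lemmas 11 and 13 are the
cases $\varepsilon=0$ and $\delta=0$ of Lemma~\ref{lem}. Their Lemma 14 is
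\eqref{eq_inverse}, and their Lemma 12 is not needed.
\end{remark}

\subsection{Sharpness of the a priori bound}
The following example is not part of the proof. It shows that the three
estimates in \eqref{eq_three} can be equalities simultaneously.

Let $d=n=1$. Choose positive numbers
$\mu,\varepsilon,\delta,b,w,\ell,L_B,L_{\nabla f}$ with
$\ell\varepsilon<1/\mu$, and set
\begin{gather*}
  a(t) := \big(\mu^{-1}-\ell\min\{|t-\varepsilon|,\varepsilon\}\big)^{-1},
  \qquad f(x) := wx+\tfrac12L_{\nabla f}x^2, \\
  g(x,\theta) := \int_0^x(x-t)a(t)\,dt+\theta\big(bx+\tfrac12L_Bx^2\big).
\end{gather*}
The function $a$ is bounded, Lipschitz and at least $\mu$, so $g(\cdot,\theta)$
is strongly convex for $\theta$ near $0$. At $\theta=0$, Assumption~\ref{ass}
holds with $x^*=0$, $A=a$, $B(x)=b+L_Bx$ and $L_{A^{-1}}=\ell$. Take
$\wt x=\varepsilon$ and $\wt q=(w+\eta)/\mu$, where
$\eta=\delta+L_{\nabla f}\varepsilon$. Since $a(\varepsilon)=\mu$, the linear
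residual is $\delta$, and
\begin{align*}
  h^*-\wt h
  &= (b+L_B\varepsilon)\frac{w+\eta}{\mu}
     - b\Big(\frac1\mu-\ell\varepsilon\Big)w \\
  &= \frac{L_B\varepsilon}{\mu}(w+\eta)+\frac{b}{\mu}\eta+\ell\varepsilon bw
   = E_{x^*}(\varepsilon,\delta).
\end{align*}
Thus \eqref{eq_prior} holds with equality and all of its terms are positive. No
single coefficient in it can therefore be decreased.

\section{Conclusion}
The two error bounds of Ehrhardt and Roberts come from one perturbation
identity, based at either the exact or the computed minimizer. By
Theorem~\ref{thm_ad}, they apply equally to inexact AD, whose backward iterates,
multiplied by the stepsize, are the steps of heavy ball on the linear system.

\end{document}
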